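# SUPER EFFICIENCY WITHOUT A BOUNDED BASE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the bi-Lipschitz types of compact sets that can obstruct the existence or density of super efficient points in a Banach space ordered by a normal cone. Call a metric space wild if it is not a countable union of bi-Lipschitz copies of subsets of the line. If the super efficient points of a compact set are not dense in its efficient frontier, then the frontier contains a bi-Lipschitz copy of a wild compact totally ordered set. Conversely, every such ordered set has a compact subset with a bi-Lipschitz copy that has no super efficient point. It follows that the least Assouad dimension of a compact set without super efficient points is 1 for every normal cone with no bounded base; for cones that are not normal it is 0. We also characterize the compact metric spaces whose bi-Lipschitz copies have the density property for all normal cones.

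## 0. INTRODUCTION

When a decision is judged by many criteria, it is seldom enough to know that it cannot be improved without some loss. One also wants to exclude alternatives whose gains are out of all proportion to their losses. Borwein and Zhuang called a point *super efficient* when the ratio of the two, measured in norm, is bounded. We consider minimization throughout.

Suppose that a Banach space is ordered by a cone with a closed bounded base. Then every closed bounded set has super efficient points, and they are dense in the efficient frontier of every weakly compact set [Borwein-Zhuang 2, Theorems 2.7 and 4.2]. The hypothesis on the cone is restrictive. The natural cones of $c_0$, $C[0,1]$, $\ell_p$ and $L_p[0,1]$, $1<p\le\infty$, are normal, but none has a bounded base. An example in [Borwein-Zhuang 1] shows that the hypothesis cannot simply be dropped. Later work has characterized super efficient points without it [Zheng-Yang-Teo], and has studied density for weaker kinds of proper efficiency; see [García-Melguizo] and [Daniilidis et al.]. However, the existence and density theorems for super efficiency that we know either assume a bounded base or confine the set to a finite dimensional subspace, where the cone acquires one.

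Super efficiency is defined by an inequality between norms, with an unspecified constant. We therefore ask whether the bounded base can be replaced by a condition on the *distances* between the points of a compact set, known only up to a constant factor. For normal cones we find the exact condition (Theorem 3.5). Although no two efficient points are comparable, the only obstruction is a part of the frontier which looks metrically like a *totally ordered* set that cannot be straightened in countably many pieces.

Cones then fall into three classes (Theorem 4.2). With a bounded base, density holds for all compact sets. Without normality, existence fails on a convergent sequence. For every remaining cone, density holds for compact sets of Assouad dimension less than 1, and existence fails for some compact set of Assouad dimension 1. In the last section we let the normal cone vary and obtain an intrinsic criterion, in terms of the monotone metric spaces of [Nekvinda-Zindulka]. In particular, every compact metric space of Hausdorff dimension greater than 1 has a bi-Lipschitz copy in $c_0$ with no super efficient point. No convexity is assumed anywhere.

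## 1. PRELIMINARIES

In all that follows, $X$ is a real Banach space with closed unit ball $B$, ordered by a closed, convex, pointed cone $S\ne\{0\}$. *Compact* means nonempty and compact in the norm or metric at hand. A point $x\in C$ is *efficient*, written $x\in E(C,S)$, if $C\cap(x-S)=\{x\}$. When $C$ is compact, Zorn's lemma shows that each point of $C$ lies above an efficient point; see [Borwein 1].

Put
$$q(v):=\inf\{\|y\| : v\le y\}=\operatorname{dist}(v,-S).$$
This function is sublinear, increasing and 1-Lipschitz, and it vanishes exactly on $-S$. In a Banach lattice, $q(v)=\|v^+\|$. By [Borwein-Zhuang 2, (2.2)], a point $x\in C$ is *super efficient*, written $x\in SE(C,S)$, exactly when there is an $M$ with
$$\|c-x\|\le M\,q(c-x)\qquad\text{for all }c\in C.\tag{1.1}$$

The cone is *normal* if $(B-S)\cap(B+S)$ is bounded. In that case $\max\{q(v),q(-v)\}$ is an equivalent norm. It lies between $q$ and the original norm, so it defines the same $q$. Our main results are unaffected by equivalent renorming, and whenever $S$ is normal we assume that
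$$\|v\|=\max\{q(v),q(-v)\}.\tag{1.2}$$
The usual norm of $c_0$ has this property. Under (1.2) the norm is *monotone*: $0\le u\le v$ implies $\|u\|\le\|v\|$.

A *base* of $S$ is a convex set that generates $S$ and does not have $0$ in its closure. The cone has a bounded base if and only if there is an $L$ with
$$\|s_1\|+\dots+\|s_n\|\le L\,\|s_1+\dots+s_n\|\qquad\text{for all } n \text{ and all } s_1,\dots,s_n\in S.\tag{1.3}$$
Indeed, if the norms on a base lie between $\delta$ and $m$, then $L=m/\delta$ will do. Conversely, (1.3) makes the convex hull of the unit vectors of $S$ a bounded base. Note that (1.3) implies normality.

We need the following metric terminology.

(1) A map $g$ between metric spaces is a *$D$-embedding*, where $D\ge1$, if
$$D^{-1}d(x,y)\le d(gx,gy)\le D\,d(x,y).$$
An *embedding* is a $D$-embedding for some $D$, and its range is a *copy* of its domain.

(2) A metric space is *straight* if it embeds in $\mathbb R$. It is *wild* if it is not a countable union of straight subsets.

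(3) A *portion* of a set is a nonempty relatively open subset. The closure of a straight set is straight, so by Baire's theorem a compact space with no straight portion is wild. Conversely, a wild compact space has a compact subset with no straight portion. To obtain it, remove all open sets that are not wild; their union is not wild, by Lindelöf's theorem.

(4) The *Assouad dimension* $\dim_A K$ is the infimum of the numbers $\alpha>0$ for which there is an $H$ with the following property. If $0<r\le R$, and $F\subset K$ has diameter at most $R$ and mutual distances at least $r$, then
$$\#F\le H(R/r)^\alpha.$$
This dimension is the same for all copies of $K$ and is stable under finite unions [Fraser 1]. Its countably stable version is
$$\dim_\sigma K:=\inf\Big\{\sup_m\dim_A K_m : K=\bigcup_{m=1}^\infty K_m\Big\}.$$
With $\dim_H$ denoting Hausdorff dimension, $\dim_H K\le\dim_\sigma K\le\dim_A K$.

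(5) For a sequence $x_0,\dots,x_n$ in $X$ we write $d_k:=\|x_k-x_{k-1}\|$ and $\ell_{ij}:=d_{i+1}+\dots+d_j$. Its *length* is $\ell:=\ell_{0n}$.

(6) A *chain* is a totally ordered subset $\Gamma$ of $X$. Its *stretch* is the supremum of $\ell/\|x_n-x_0\|$ over all strictly decreasing sequences $x_0,\dots,x_n$ in $\Gamma$ with $n\ge1$. A single point has stretch 1.

When $S$ is normal, every decreasing sequence satisfies
$$\|x_j-x_k\|\le\|x_i-x_l\|\qquad\text{for }i\le j\le k\le l.\tag{1.4}$$
The facts about chains that we shall use are collected in the next theorem.

**Theorem 1.1.** *Let $S$ be normal and let $\Gamma\subset X$ be a chain.*

(1) *If $\Gamma$ has a $D$-embedding in $\mathbb R$, then its stretch is at most $3D^6$.*

(2) *$\Gamma$ is straight if and only if its stretch is finite.*

(3) *If $\dim_A\Gamma<1$, then $\Gamma$ is straight.*

(4) *If $S$ has a bounded base, then $\Gamma$ is straight.*

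*Proof.* (1) The embedding need not respect the order. Let $x_0,\dots,x_n$ be strictly decreasing in $\Gamma$ and put $\kappa:=D^2$. After scaling, we have real numbers $t_i$ with
$$\|x_i-x_j\|\le|t_i-t_j|\le\kappa\|x_i-x_j\|.$$
They divide their convex hull into $n$ gaps. By (1.4), the total length of the gaps is at most $\kappa\|x_n-x_0\|$.

In passing along the line from $t_{k-1}$ to $t_k$, we cross a gap $J(k)$ whose ends $t_i,t_j$ have indices $i<k\le j$. By (1.4),
$$d_k\le|J(k)|\le|t_k-t_{k-1}|\le\kappa d_k.$$
Fix a gap $J$. If $J(k)=J$, then $t_k$ is within $\kappa|J|$ of the midpoint of $J$. If also $J(l)=J$ and $k<l$, then $|t_k-t_l|\ge d_l\ge|J|/\kappa$. Thus at most $2\kappa^2+1$ indices are assigned to $J$, and
$$\ell\le(2\kappa^2+1)\,\kappa\,\|x_n-x_0\|\le3D^6\|x_n-x_0\|.$$

(2) Necessity follows from (1). Suppose that the stretch is $\Lambda<\infty$. For $x\le y$ in $\Gamma$, let $v(x,y)$ be the supremum of the lengths of the decreasing sequences in $\Gamma$ from $y$ to $x$. Then
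$$\|y-x\|\le v(x,y)\le\Lambda\|y-x\|.$$
Inserting a point does not shorten a sequence, so $v(x,z)=v(x,y)+v(y,z)$ when $x\le y\le z$. Fix $o\in\Gamma$. The map that sends $x$ to $v(o,x)$ if $o\le x$, and to $-v(x,o)$ otherwise, is an embedding.

(3) Take $\alpha<1$ and $H$ as in the definition of $\dim_A$. Given a strictly decreasing sequence in $\Gamma$, put $R:=\|x_n-x_0\|$. By (1.4), the points $x_k$ with $d_k\ge r$ have mutual distances between $r$ and $R$. Hence
$$\ell=\int_0^R\#\{k:d_k\ge r\}\,dr\le\int_0^RH(R/r)^\alpha\,dr=\frac{HR}{1-\alpha},$$
and (2) applies.

(4) This follows from (1.3) and (2). □

## 2. DESCENTS AND CHAINS

In this section we describe the failure of super efficiency by finite configurations. We first prove a local density result, and then show how to pass from these configurations to chains and back.

**Definition 2.1.** Let $\varepsilon>0$. A point $y$ is an *$\varepsilon$-improvement* of $x$ if
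$$q(y-x)<\varepsilon\|y-x\|.$$
An *$\varepsilon$-descent* is a sequence $x_0,\dots,x_n$, $n\ge1$, in which each $x_k$ is an $\varepsilon$-improvement of $x_{k-1}$. A set $W\subset X$ has *short descents* if there are $\varepsilon>0$ and $L$ such that every $\varepsilon$-descent in $W$ satisfies $\ell\le L\|x_n-x_0\|$.

By (1.1), a point of $C$ is super efficient exactly when, for some $\varepsilon$, it has no $\varepsilon$-improvement in $C$. Along a long descent the small losses can accumulate until they cancel the gains, as the following example shows.

**Example 2.2.** In $L_2[0,1]$, with its usual norm and cone, let
$$x_t:=\mathbf 1_{[0,t]}-t\mathbf 1,\qquad C:=\{x_t:0<t\le1\}.$$
Since $x_0=x_1$, this is a compact closed curve. All its points have integral zero, so all are efficient. For $0<h<t$,
$$\|x_{t-h}-x_t\|=\sqrt{h(1-h)},\qquad\|(x_{t-h}-x_t)^+\|=h\sqrt{1-h}.$$
Letting $h\to0$, we see that no point is super efficient. Observe that half of this curve is a copy of the chain $\{\mathbf 1_{[0,t]}:0\le t\le\frac12\}$. That chain has Hausdorff dimension 2, and so is wild. □

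The finite covering step in the next proof is the one used for acyclic relations in [Bergstrom 1] and [Walker 1].

**Proposition 2.3.** *Let $S$ be normal, let $C$ be compact and let $x\in E(C,S)$. If some neighborhood $W$ of $x$ in $E(C,S)$ has short descents, then $x\in\operatorname{cl}SE(C,S)$.*

*Proof.* Write $E:=E(C,S)$, and take $\varepsilon$ and $L$ from Definition 2.1. Let $r>0$ be so small that $E\cap(x+rB)\subset W$. As $x$ is efficient, $q(y-x)>0$ for all $y\in C\setminus\{x\}$. By compactness there is $\beta>0$ such that
$$y\in C,\quad q(y-x)<\beta\quad\Longrightarrow\quad\|y-x\|\le r.\tag{2.1}$$
Decreasing $\varepsilon$, we may assume that $\varepsilon\le1$ and $\varepsilon(Lr+\operatorname{diam}C)<\beta$.

Let $Q$ consist of $x$ and the end points of all $\varepsilon$-descents in $E$ that start at $x$. We claim that $Q\subset x+rB$. Let $x=x_0,\dots,x_n$ be such a descent, and suppose inductively that $x_0,\dots,x_{n-1}\in x+rB$. These points lie in $W$, so $\ell\le Lr+\operatorname{diam}C$. Then $q(x_n-x)\le\varepsilon\ell<\beta$, and (2.1) proves the claim. In particular $Q\subset W$.

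Suppose that every $z\in\operatorname{cl}Q$ has an $\varepsilon$-improvement $y\in E$. The set $U_y$ of points of which $y$ is an $\varepsilon$-improvement is open. It contains $z$, so it meets $Q$, and therefore $y\in Q$. By compactness, $\operatorname{cl}Q$ is covered by sets $U_{y_1},\dots,U_{y_m}$ with $y_i\in Q$. Each $y_i$ then has an $\varepsilon$-improvement among $y_1,\dots,y_m$. This produces an $\varepsilon$-descent in $W$ that returns to its starting point. Its length is positive, contrary to the choice of $W$.

Hence some $z\in\operatorname{cl}Q$ satisfies $\varepsilon\|y-z\|\le q(y-z)$ for all $y\in E$. Given $c\in C$, choose $y\in E$ with $y\le c$. Then
$$q(z-c)\le q(z-y)\le\|y-z\|\le\varepsilon^{-1}q(y-z)\le\varepsilon^{-1}q(c-z).$$
By (1.2), $\|c-z\|\le\varepsilon^{-1}q(c-z)$. Thus $z\in SE(C,S)$ and $\|z-x\|\le r$. □

Our next proposition extracts from a long descent a piece which is metrically a chain. The distortion does not depend on the stretch obtained.

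**Proposition 2.4.** *Let $S$ be normal, and suppose that $W\subset X$ does not have short descents. Then, for every $\Lambda$, some finite subset of $W$ has a 2-embedding onto a chain of $X$ with stretch at least $\Lambda$.*

*Proof.* Choose $0<\varepsilon\le1/8$ with $1/(6\varepsilon)\ge\Lambda$. There is an $\varepsilon$-descent $x_0,\dots,x_n$ in $W$ with $\|x_n-x_0\|<2\varepsilon\ell$. Take one with $n$ least. Then $n\ge2$, and
$$0<2\varepsilon\ell_{ij}\le\|x_j-x_i\|\qquad\text{for }0\le i<j\le n-1.\tag{2.2}$$
Choose $s_k\in S$ with $\|x_k-x_{k-1}+s_k\|<\varepsilon d_k$. Put $y_0:=0$ and $y_k:=-(s_1+\dots+s_k)$. This sequence is strictly decreasing, and
$$\|(y_j-y_i)-(x_j-x_i)\|\le\varepsilon\ell_{ij}\qquad\text{for }0\le i<j\le n.\tag{2.3}$$
By (2.2) and (2.3), the map $x_i\mapsto y_i$ is a 2-embedding of $\{x_0,\dots,x_{n-1}\}$.

Also, (2.3) gives $\|y_n\|\le3\varepsilon\ell$. By (1.4), both $\|s_n\|$ and $\|y_{n-1}\|$ are at most $3\varepsilon\ell$. The length of $y_0,\dots,y_{n-1}$ is therefore at least
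$$(1-\varepsilon)\ell-3\varepsilon\ell\ge\ell/2,$$
and the stretch is at least $1/(6\varepsilon)$. □

In the opposite direction, a chain of large stretch can be bent into a closed descent.

**Proposition 2.5.** *Let $S$ be normal with no bounded base. There is a constant $D$ with the following property. For every $\varepsilon>0$, each chain of stretch greater than $2D/\varepsilon$ has a nonempty finite subset $F$ with a $D$-embedding $g:F\to X$ such that every point of $g(F)$ has an $\varepsilon$-improvement in $g(F)$.*

*Proof.* Let $\Sigma$ be the set of unit vectors of $S$. For each $u\in\Sigma$, separation gives a continuous linear functional that is nonnegative on $S$ and positive at $u$. If $\Sigma$ were compact, a finite sum of these functionals would have a positive lower bound on $\Sigma$, and (1.3) would hold. So the closed set $\Sigma$ is not totally bounded. Consequently there is $\theta\in(0,1]$ such that, for every finite dimensional subspace $Y$, some $u\in\Sigma$ has $\operatorname{dist}(u,Y)\ge\theta$. Put $D:=3/\theta$.

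Take a finite part of the given chain with stretch $\Lambda>2D/\varepsilon$, and a strictly decreasing sequence $x_0,\dots,x_n$ in it which attains that stretch. Put
$$v:=x_0-x_n,\qquad\tau_i:=\ell_{0i}/\ell.$$
We have $\ell=\Lambda\|v\|$ and $\ell_{ij}\le\Lambda\|x_j-x_i\|$. Hence
$$|\tau_j-\tau_i|\,\|v\|\le\|x_j-x_i\|.\tag{2.4}$$
Choose $u$ as above for $Y:=\operatorname{span}\{x_0,\dots,x_n\}$, put $w:=\|v\|u$, and define
$$g(x_i):=y_i:=x_i+\tau_i(v+w).$$

By (2.4), $\|y_j-y_i\|\le3\|x_j-x_i\|$. Taking distances to $Y$ gives $\|y_j-y_i\|\ge\theta|\tau_j-\tau_i|\,\|v\|$, and so
$$\|x_j-x_i\|\le\|y_j-y_i\|+2|\tau_j-\tau_i|\,\|v\|\le(1+2/\theta)\|y_j-y_i\|.$$
Thus $g$ is a $D$-embedding. Since $x_k\le x_{k-1}$,
$$q(y_k-y_{k-1})\le2(\tau_k-\tau_{k-1})\|v\|=\frac{2d_k}{\Lambda}<\varepsilon\|y_k-y_{k-1}\|.$$
Finally $y_n=y_0+w$, so $y_0$ is an $\varepsilon$-improvement of $y_n$. □

## 3. DENSITY THEOREMS FOR NORMAL CONES

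We now repeat the two preceding constructions at all scales. One limiting procedure serves for both.

Let $(Z,d)$ be a complete metric space and let $D\ge1$. A *$D$-scheme* consists of finite sets $N_k\subset Z$, maps $G_k:N_k\to X$ and numbers $\eta_k>0$, for $k\ge0$, subject to the following conditions. The set $N_0$ is a single point. The set $N_{k+1}$ is a disjoint union of sets $F_k(p)$, $p\in N_k$. Each $F_k(p)$ has at least two points, and $G_{k+1}$ is a $D$-embedding on it. Lastly,
$$\eta_k\le\min\Big\{\frac{\delta_k}{16D(k+1)},\ (\#N_k)^{-k}\Big\},\tag{3.1}$$
$$d(p',p)\le\eta_k\quad\text{and}\quad\|G_{k+1}p'-G_kp\|\le\eta_k\qquad\text{for }p'\in F_k(p).\tag{3.2}$$
Here $\delta_k$ is the least distance between distinct points of $N_k$, and $\delta_0:=1$. The disjointness of the sets $F_k(p)$ already follows from (3.1) and (3.2). A *branch* is a sequence $(p_k)$ with $p_0\in N_0$ and $p_{k+1}\in F_k(p_k)$.

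**Lemma 3.1.** *Along each branch of a $D$-scheme, the limits $a:=\lim p_k$ and $Ga:=\lim G_kp_k$ exist, and*
$$d(a,p_k)\le2\eta_k,\qquad\|Ga-G_kp_k\|\le2\eta_k.$$
*The points $a$ form a compact set $A$ with $\dim_HA=0$, and $G:A\to X$ is a well defined embedding. If the branches of $a$ and $a'$ first differ at level $k$, and $u:=G_kp_k'-G_kp_k$, then*
$$\|Ga'-Ga-u\|\le\frac{\|u\|}{4(k+1)}.\tag{3.3}$$

*Proof.* By (3.2), $\delta_{k+1}\le2\eta_k$, so $\eta_{k+1}\le\eta_k/2$. This gives the limits and the first estimates. The set $A$ is a continuous image of the compact space of branches. It is covered by $\#N_k$ sets of diameter at most $4(\#N_k)^{-k}$, so $\dim_HA=0$.

Suppose that two branches first differ at level $k\ge1$, and put $t:=d(p_k,p_k')\ge\delta_k$. Both $p_k$ and $p_k'$ lie in $F_{k-1}(p_{k-1})$, so $t/D\le\|u\|\le Dt$. Each of $|d(a,a')-t|$ and $\|Ga'-Ga-u\|$ is at most
$$4\eta_k\le\frac{t}{4D(k+1)}.$$
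This proves (3.3). It also shows that $a\ne a'$ and that $G$ is a $2D$-embedding. □

**Lemma 3.2.** *Let $S$ be normal, let $P$ be a nonempty $G_\delta$ subset of a complete metric space, and let $D\ge1$. Suppose that every portion of $P$ contains finite sets which have $D$-embeddings onto chains of $X$ with arbitrarily large stretch. Then $P$ contains a copy of a wild compact chain of $X$.*

*Proof.* Write $P=\bigcap_{k\ge0}O_k$ with $O_k$ open. We build a $D$-scheme in which $N_k\subset P$ and $G_k(N_k)$ is a chain. Start with any point of $P$ and $G_0=0$.

Given $N_k$ and $G_k$, choose $\eta_k$ to satisfy (3.1), and so small that the closed $2\eta_k$-neighborhood of $N_k$ lies in $O_k$. List $N_k$ as $z_1,\dots,z_m$ with $G_kz_1\le\dots\le G_kz_m$. For each $j$, choose a finite set $F_k(z_j)\subset P$ within distance $\eta_k/(2Dm)$ of $z_j$, with a $D$-embedding $g_j$ onto a chain of stretch at least $k+2$. Translate this chain so that its least element is $0$, and let $v_j$ be its greatest element. All its elements have norm at most $\eta_k/m$. Define
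$$G_{k+1}p:=G_kz_j+v_1+\dots+v_{j-1}+g_j(p)\qquad\text{for }p\in F_k(z_j).$$
Then (3.2) holds, and $G_{k+1}(N_{k+1})$ is a chain.

Take $A$ and $G$ from Lemma 3.1. The choice of the $\eta_k$ gives $A\subset P$. Since $S\cup-S$ is closed, the compact set $\Gamma:=G(A)$ is a chain.

Let $V$ be a portion of $\Gamma$, and let $(p_k)$ be the branch of a point $a$ with $Ga\in V$. For large $k$, the set $V$ contains $Ga'$ whenever the branch of $a'$ passes through $p_k$. Choose one branch through each point of $F_k(p_k)$. By (3.3), this gives a 2-embedding into $V$ of the chain $G_{k+1}(F_k(p_k))$, whose stretch is at least $k+2$. As $k$ is arbitrarily large, Theorem 1.1(1) shows that $V$ is not straight. Hence $\Gamma$ is wild, and $A$ is the required copy. □

We can now prove the density theorem and its converse.

**Theorem 3.3.** *Let $S$ be normal and let $C\subset X$ be compact. If $E(C,S)$ contains no copy of a wild compact chain of $X$, then $SE(C,S)$ is norm-dense in $E(C,S)$.*

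*Proof.* The set $C\setminus E(C,S)$ is the union of the closed sets
$$\{x\in C: y\le x\text{ and }\|x-y\|\ge1/k\text{ for some }y\in C\},\qquad k\ge1.$$
Hence $P:=E(C,S)\setminus\operatorname{cl}SE(C,S)$ is a $G_\delta$ subset of $C$. Suppose that it is nonempty. Every portion of $P$ is open in $E(C,S)$, so by Proposition 2.3 none has short descents. By Proposition 2.4, the hypothesis of Lemma 3.2 holds with $D=2$. Thus $P$ contains a copy of a wild compact chain, a contradiction. □

**Theorem 3.4.** *Let $S$ be normal. Every wild compact chain $\Gamma\subset X$ has a compact subset with a copy $C\subset X$ such that $SE(C,S)=\varnothing$ and $\dim_HC=0$.*

*Proof.* By Theorem 1.1(4), $S$ has no bounded base. Take $D$ from Proposition 2.5. Let $P$ be a compact subset of $\Gamma$ with no straight portion. By Theorem 1.1(2), every portion of $P$ has infinite stretch.

We build a $D$-scheme in $P$, starting with any point and $G_0=0$. Given $N_k$ and $G_k$, choose $\eta_k$ to satisfy (3.1). For each $p\in N_k$, apply Proposition 2.5 with $\varepsilon=1/(k+1)$ to the chain
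$$\{x\in P:\|x-p\|<\eta_k/(2D)\}.$$
Call the resulting finite set $F_k(p)$. On it, let $G_{k+1}$ be the resulting embedding, translated so that its range contains $G_kp$. Then (3.2) holds. Take $A$ and $G$ from Lemma 3.1, and put $C:=G(A)$.

Let $a\in A$ have branch $(p_k)$, and let $k\ge1$. There is $p_k'\in F_{k-1}(p_{k-1})$ such that $u:=G_kp_k'-G_kp_k$ satisfies $q(u)<\|u\|/k$. Let $a'$ be the limit of a branch through $p_k'$. By (3.3),
$$q(Ga'-Ga)\le\frac5{4k}\|u\|,\qquad\|Ga'-Ga\|\ge\frac78\|u\|.$$
So $Ga$ has a $(2/k)$-improvement in $C$ for every $k$, and is not super efficient. □

Together, these two theorems answer the question of the introduction for each normal cone.

**Theorem 3.5.** *Let $S$ be a normal cone in a Banach space $X$, and let $K$ be any metric space. The following are equivalent:*

(i) *$SE(C,S)$ is dense in $E(C,S)$ for every compact $C\subset X$ that embeds in $K$;*

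(ii) *$SE(C,S)\ne\varnothing$ for every compact $C\subset X$ that embeds in $K$;*

(iii) *no wild compact chain of $X$ embeds in $K$.*

*Proof.* Compact sets have efficient points, so (i) implies (ii). Theorem 3.4 shows that (ii) implies (iii), and Theorem 3.3 shows that (iii) implies (i). □

**Corollary 3.6.** *Let $S$ be normal and let $C$ be compact. Suppose that $E(C,S)$ is a countable union of sets, each of which is straight or has Assouad dimension less than 1. Then $SE(C,S)$ is dense in $E(C,S)$.*

*Proof.* A chain that embeds in $E(C,S)$ inherits such a decomposition. By Theorem 1.1(3) all its pieces are straight, so it is not wild. Apply Theorem 3.3. □

Note that the corollary restricts only the frontier. The rest of the compact set is arbitrary.

## 4. THE CRITICAL DIMENSION OF A CONE

Example 2.2 has dimension 2, and its analogue in $L_p$, $1<p<\infty$, has dimension $p$. One might expect the best bound in Corollary 3.6 to vary with the cone in the same way. We show here that it does not. The construction uses mutually singular product measures whose factors tend to a fair coin, as in [Kakutani 1].

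**Lemma 4.1.** *Let $S$ be normal with no bounded base. There is a continuous, strictly increasing map $\gamma:[0,1]\to X$ whose range $\Gamma$ has Assouad dimension 1, and such that every subarc of $\Gamma$ is wild.*

*Proof.* Since (1.3) fails, for each $k\ge1$ there is a finite family in $S$ whose norms add up to 1 and whose sum has norm at most $2^{-k}$. List these families one after another as $s_1,s_2,\dots$. Then $\sum\|s_i\|=\infty$. By monotonicity of the norm, $\sum a_is_i$ converges uniformly over all choices of $a_i\in[0,1]$.

Put $\beta_n:=\frac14n^{-1/3}$. Let $\mu_i$ be the atomless probability measure on $[0,1]$ under which the binary digits are independent and the $n$th digit equals 1 with probability $\frac12+\beta_n/i$. Define the continuous map
$$\gamma(t):=\sum_i\mu_i([0,t])\,s_i.$$
For $I=[a,b]$ write $\Delta(I):=\gamma(b)-\gamma(a)=\sum_i\mu_i(I)s_i$. If $J$ has length $2^{-n}$ and is one half of a dyadic interval $I$, then
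$$\tfrac14\,\Delta(I)\le\Delta(J)\le(\tfrac12+\beta_n)\,\Delta(I).\tag{4.1}$$
In particular $\gamma$ is strictly increasing.

We first estimate the dimension. Let $F\subset\Gamma$ have at least two points, with mutual distances between $r$ and $R$. Let $\gamma(a)$ and $\gamma(b)$ be its least and greatest elements. The midpoint $t_0$ of the smallest dyadic interval containing $[a,b]$ lies in $(a,b)$. Among the dyadic intervals with left end $t_0$ that contain $[t_0,b]$, let $I$ be the smallest. Its left half lies in $[t_0,b]$, so $\|\Delta(I)\|\le4R$ by (4.1). The interval $[a,t_0]$ is covered in the same way.

Halve these two dyadic intervals $k$ times. By (4.1), $F$ is covered by $2^{k+1}$ arcs of diameter at most
$$4R\prod_{n=1}^k(\tfrac12+\beta_n).$$
Fix $\alpha>1$. As $\beta_n\to0$, the product is at most $H2^{-k/\alpha}$ for a constant $H\ge1$ depending only on $\alpha$. Taking the least $k$ with $4RH2^{-k/\alpha}<r$, we obtain
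$$\#F\le2^{k+1}\le4(4HR/r)^\alpha.$$
Thus $\dim_A\Gamma\le1$. Equality holds because $\Gamma$ is an arc.

Next fix a dyadic interval $I$ of length $2^{-j}$, and an integer $m$. Under $\mu_i$, the number $\nu$ of ones among the first $n$ digits has variance at most $n/4$ and mean $n/2+b_n/i$, where
$$b_n:=\beta_1+\dots+\beta_n\ge n^{2/3}/4.$$
Let $\mathcal J_i$ be the family of dyadic intervals of length $2^{-n}$ whose digits satisfy
$$|\nu-n/2-b_n/i|<b_n/(2m^2).$$
The families $\mathcal J_1,\dots,\mathcal J_m$ are disjoint. By Chebyshev's inequality, $\mu_i(\bigcup\mathcal J_i)\to1$ as $n\to\infty$. Since $\|\Delta(J)\|\ge\mu_i(J)\|s_i\|$ for every $i$,
$$\liminf_{n\to\infty}\sum_{J\subset I,\ |J|=2^{-n}}\|\Delta(J)\|\ \ge\ \sum_{i=1}^m\mu_i(I)\|s_i\|\ \ge\ 4^{-j}\sum_{i=1}^m\|s_i\|,$$
where $J$ runs over dyadic intervals. As $m$ is arbitrary, $\gamma(I)$ has infinite stretch. Each portion of a subarc contains some $\gamma(I)$, and so is not straight. Hence every subarc is wild. □

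**Theorem 4.2.** *Let $S$ be a closed, convex, pointed cone in a Banach space $X$.*

(1) *If $S$ has a bounded base, then $SE(C,S)$ is dense in $E(C,S)$ for every compact $C$.*

(2) *If $S$ is normal and has no bounded base, then $SE(C,S)$ is dense in $E(C,S)$ for every compact $C$ with $\dim_AC<1$. There is a compact $C$ with $\dim_AC=1$, $\dim_HC=0$ and $SE(C,S)=\varnothing$.*

(3) *If $S$ is not normal, there is a countable compact $C$ with $\dim_AC=0$ and $SE(C,S)=\varnothing$.*

*Proof.* Part (1) is contained in [Borwein-Zhuang 2, Theorem 4.2]. It also follows from Theorems 1.1(4) and 3.3.

The first assertion of (2) follows from Corollary 3.6. For the second, apply Theorem 3.4 to the arc of Lemma 4.1. The resulting set has $\dim_AC\le1$, and the first assertion forces equality.

For (3), there are vectors $v=b-s=b'+s'$ of arbitrarily large norm, with $b,b'\in B$ and $s,s'\in S$. Then $\|s'\|\ge\|v\|-1$, while $q(s')\le\|s+s'\|\le2$. Scaling, we find $u_n\in S$ with
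$$\|u_n\|=2^{-n},\qquad q(u_n)\le2^{-n}/n.$$
Let $C:=\{0,u_1,u_2,\dots\}$. Its only efficient point is $0$, and (1.1) fails there. Suppose that $F\subset C$ has at least two points, with mutual distances between $r$ and $R$. Then all points of $F$ have norm at most $2R$, and at most one has norm less than $r/2$. So $\#F\le2+\log_2(4R/r)$, and $\dim_AC=0$. □

Part (2) also shows that Hausdorff dimension cannot replace Assouad dimension in Corollary 3.6. The next corollary expresses the threshold in terms of decision variables.

**Corollary 4.3.** *Let $S$ be normal.*

(1) *If $T\subset\mathbb R$ is compact and $f:T\to X$ is bi-Lipschitz, then $SE(f(T),S)$ is dense in $E(f(T),S)$.*

(2) *If $S$ has no bounded base, there are a compact $T\subset\mathbb R^2$ and a bi-Lipschitz $f:T\to X$ with $SE(f(T),S)=\varnothing$.*

*Proof.* Part (1) follows from Corollary 3.6. For (2) we use the following theorem of [Herron-Meyer]. Suppose that a metric Jordan curve has Assouad dimension less than 2, and that any two of its points are joined by a subarc of diameter at most a fixed multiple of their distance. Then the curve embeds in $\mathbb R^2$.

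Identify the ends $a=\gamma(0)$ and $b=\gamma(1)$ of the arc in Lemma 4.1. By (1.4), the quotient metric is
$$d(x,y)=\min\{\|y-x\|,\ \|x-a\|+\|b-y\|\}\qquad(x\le y).$$
The two arcs joining $x$ and $y$ have diameters at most the two numbers in the braces. On subarcs of $\Gamma$ of diameter at most $\|b-a\|/2$, the metric is unchanged. Finitely many of these cover the curve, so it has Assouad dimension 1. Hence the curve embeds in $\mathbb R^2$, and so does any such subarc. That subarc is a wild compact chain. Now apply Theorem 3.5 with $K=\mathbb R^2$. □

## 5. A METRIC CHARACTERIZATION

Condition (iii) of Theorem 3.5 refers to the chains of a particular space. When all normal cones are allowed, it can be put in intrinsic form. We can then also work with copies of $K$ itself, without passing to subsets. In this section $c_0$ carries its usual norm and cone.

**Definition 5.1.** A metric space is *$\kappa$-monotone*, where $\kappa\ge1$, if it has a linear order $\preceq$ such that
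$$d(y,z)\le\kappa\,d(x,w)\qquad\text{whenever }x\preceq y\preceq z\preceq w.$$
It is *monotone* if it is $\kappa$-monotone for some $\kappa$.

This notion is due to Zindulka; see [Nekvinda-Zindulka]. There the inequality is required only for $x=y$, which affects nothing but the constant. By (1.4), every copy of a chain for a normal cone is monotone. Our first lemma is a converse. Both it and the next lemma use the scale-by-scale choice of coordinates familiar from [Aharoni 1].

**Lemma 5.2.** *A compact $\kappa$-monotone space has a $2\kappa$-embedding onto a chain of $c_0$.*

*Proof.* Write $[x,z]:=\{w:x\preceq w\preceq z\}$, and let $\operatorname{diam}\varnothing=0$. For $x\prec y$ put
$$u_{xy}(z):=\min\{d(x,y),\ \operatorname{diam}[x,z]\}.$$
This function is nondecreasing. It is $\kappa$-Lipschitz, because for $z\preceq z'$,
$$\operatorname{diam}[x,z']\le\operatorname{diam}[x,z]+\operatorname{diam}[z,z']\le\operatorname{diam}[x,z]+\kappa\,d(z,z').$$
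Also $u_{xy}(x)=0$ and $u_{xy}(y)=d(x,y)$. So the open set of pairs $(z,z')$ with
$$|u_{xy}(z)-u_{xy}(z')|>\tfrac12d(z,z')$$
contains $(x,y)$ and $(y,x)$.

For each integer $k$, the pairs at distance between $2^{-k-1}$ and $2^{-k}$ form a closed set. Cover it by finitely many of these open sets, with $(x,y)$ taken from the same closed set. List all the functions so selected in a sequence, adding zero functions if necessary. The sequence tends to zero uniformly, and its terms are the coordinates of the required embedding. □

**Lemma 5.3.** *Let $A$ be a compact subset of a compact metric space $K$, and let $f:A\to c_0$ be an embedding. There is an embedding $h:K\to c_0\oplus_\infty c_0$ such that $h=(f,0)$ on $A$ and every point of $h(K)$ lies above a point of $h(A)$.*

*Proof.* Let $f=(f_m)$ be a $D$-embedding. Since $f(A)$ is compact, $b_m:=\max_A|f_m|\to0$. For $x\in K$, put $\rho(x):=\operatorname{dist}(x,A)$ and let $a_x\in A$ be a nearest point. We use McShane's extension formula with the constant doubled:
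$$\tilde f_m(x):=\min\Big\{b_m,\ \min_{a\in A}\big[f_m(a)+2D\,d(x,a)\big]\Big\}.$$
For $a\in A$ we have $d(a,a_x)\le2d(x,a)$, and so
$$f_m(a_x)\le\tilde f_m(x)\le b_m.$$
Thus $\tilde f:K\to c_0$ is a $2D$-Lipschitz extension of $f$, and $\tilde f(x)\ge f(a_x)$.

For each integer $k$ with $2^{-k}\le\operatorname{diam}K$, choose a finite $2^{-k-1}$-net in $K$. For $p$ in this net, put
$$g_{kp}(x):=\min\{\rho(x),\ (2^{-k}-d(x,p))^+\}.$$
These functions are the coordinates of a nonnegative 1-Lipschitz map $g:K\to c_0$ which vanishes on $A$. Let $h:=(\tilde f,g)$. It is Lipschitz, and $h(x)\ge h(a_x)$.

It remains to bound $h$ from below. Let $x\ne y$ with $\rho(x)\ge\rho(y)$, and put $t:=d(x,y)/(12D^2)$. If $\rho(x)\le t$, then
$$\|\tilde f(x)-\tilde f(y)\|\ge\frac{d(a_x,a_y)}D-4D\rho(x)\ge\frac{d(x,y)}D-6D\rho(x)\ge\frac{d(x,y)}{2D}.$$
If $\rho(x)>t$, choose $k$ with $t/4<2^{-k}\le t/2$, and a point $p$ of the corresponding net within $2^{-k-1}$ of $x$. Then $g_{kp}(x)>t/8$ and $g_{kp}(y)=0$. □

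**Theorem 5.4.** *For a compact metric space $K$, the following are equivalent:*

(i) *$SE(C,S)$ is dense in $E(C,S)$ whenever $C$ is a copy of $K$ in a Banach space ordered by a normal cone $S$;*

(ii) *every copy of $K$ in $c_0$ has a super efficient point;*

(iii) *every compact monotone subset of $K$ is a countable union of sets that embed in $\mathbb R$.*

*Proof.* Copies of chains are monotone, so (iii) implies (i) by Theorem 3.3. Clearly (i) implies (ii).

Suppose that (iii) fails. By Lemma 5.2, $K$ contains a copy of a wild compact chain of $c_0$. By Theorem 3.4 there are a compact $A\subset K$ and an embedding $f:A\to c_0$ whose range has no super efficient point. Take $h$ from Lemma 5.3, and identify the Banach lattice $c_0\oplus_\infty c_0$ with $c_0$. A point of $h(K)\setminus h(A)$ is not efficient. A point of $h(A)$ is not super efficient even in $h(A)$. So (ii) fails. □

Dimension decides these conditions for every $K$, except at one value. The passage from large dimension to monotone subsets by way of ultrametrics follows [Keleti-Máthé-Zindulka].

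**Corollary 5.5.** *Let $K$ be a compact metric space. The conditions of Theorem 5.4 hold if $\dim_\sigma K<1$ and fail if $\dim_\sigma K>1$. In particular, if $\dim_HK>1$, then $K$ has a copy in $c_0$ with no super efficient point.*

*Proof.* The first assertion follows from Corollary 3.6. Suppose that $1<\alpha<\dim_\sigma K$. Remove from $K$ all open sets $U$ with $\dim_\sigma U\le\alpha$. By Lindelöf's theorem and countable stability, what remains is a compact set $P$, every portion of which has Assouad dimension greater than $\alpha$.

We use the metric Ramsey theorem of [Bartal et al.]. It provides a constant $\kappa$, depending only on $\alpha$, such that every metric space with $N$ points has a subset of at least $N^{1/\alpha}$ points carrying an ultrametric $u$ with $d\le u\le\kappa d$. Order such a subset so that all $u$-balls are intervals, which is possible since any two balls are nested or disjoint. The subset is then $\kappa$-monotone. By Lemma 5.2 it has a $D$-embedding onto a chain of $c_0$, where $D:=2\kappa$.

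Let $V$ be a portion of $P$ and let $H>1$. There are $0<r\le R$ and a finite $F\subset V$, with mutual distances between $r$ and $R$, such that $\#F>H(R/r)^\alpha$. From $F$ we obtain a chain with at least $H^{1/\alpha}R/r$ points and with mutual distances between $r/D$ and $DR$. Its stretch is at least $(H^{1/\alpha}-1)/D^2$.

As $H$ is arbitrary, Lemma 3.2 shows that $P$ contains a copy of a wild compact chain of $c_0$. This copy violates (iii). □

When $\dim_\sigma K=1$, both cases occur. The interval $[0,1]$ satisfies the conditions, and the arc of Lemma 4.1 does not. Taking $K=[0,1]^2$ in the corollary, we obtain a bi-Lipschitz objective $f:[0,1]^2\to c_0$ with no super efficient value.

## CONCLUSION

By (1.3), a bounded base amounts to a uniform bound on the stretch of all chains. For a compact set and a normal cone, much less is needed: it suffices that the compact chains which embed in the frontier can be straightened in countably many pieces. Theorem 3.5 shows that no weaker condition, inherited by subsets and by bi-Lipschitz copies, will do.

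Two limits of these results should be noted. They concern norm compact sets, so they do not replace the theorems for weakly compact or bounded sets under a bounded base. They also concern metric type. A particular set may have the density property because of its position, as a square in a two dimensional subspace does, while other copies of it have no super efficient point. Lemma 5.2 describes the compact chains of $c_0$ intrinsically, up to copies. A similar description for $L_p$ would make Theorem 3.5 equally explicit there.
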